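# Ergodicity and scale collapse of the adaptive multiple-try Metropolis algorithm on unbounded spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive multiple-try Metropolis (aMTM) algorithm is known to be ergodic when its state space and its parameter space are compact. For independent candidates, we prove convergence in total variation and a strong law of large numbers on $\mathbb R^d$, from every initial condition and with no bound on the proposal scales. The admissible targets include all finite Gaussian mixtures. We also show that the parameter can leave every compact set for good: with importance weights and light tails, all proposals but one shrink to a point with positive probability. The sampler is therefore valid even though its adaptation is not bounded in probability.

*Keywords:* adaptive MCMC; ergodicity; multiple-try Metropolis; spectral gap; strong law of large numbers

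**Note.** The letters $c,C$ denote positive constants that may change from line to line. We write $B_r$ for the centred ball of radius $r$ and $\hat x=x/|x|$, with $\hat 0$ any unit vector. Unless indicated otherwise, norms of functions and operators are those of $L^2(\pi)$.

## 1. Introduction

Multiple-try Metropolis (MTM) samplers draw several candidates and select one of them (Liu, Liang and Wong, 2000; Casarin, Craiu and Leisen, 2013). The aMTM algorithm of Fontaine and Bédard (2022) gives each of $K$ candidates its own covariance and adapts the covariance of the selected one. Its ergodicity rests on Theorems 3.1 and 3.2 of their supplement, which together require a compactly supported target, a compact parameter space and Lipschitz conditions. The component-wise sampler of Yang et al. (2019) is also analysed with scales in a compact interval.

General results weaken compactness to boundedness in probability, which then has to be verified (Craiu et al., 2015, Proposition 23; Chotard, 2026, Theorem 1). For a single candidate, Saksman and Vihola (2010) and Vihola (2011) control the adaptation directly. The result closest to ours is Vihola (2011, Theorem 9). It gives a strong law for $K=1$ with an unconstrained scale, a covariance shape in a compact set, super-exponential tails and a target acceptance rate below $1/2$. Its proof shows that the scale stays away from zero.

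We prove that the aMTM algorithm is ergodic on $\mathbb R^d$ with all $K$ scales unconstrained (Theorem 3.1). We then show that the stability found for $K=1$ fails for $K\ge2$ (Theorem 3.2). In particular, Theorem 3.1 cannot be obtained by verifying that the parameter is bounded in probability.

The proof controls only the largest scale, which alone gives a lower bound on the Dirichlet form of the transition. We compare the adaptive chain with a frozen one over blocks of iterations, as in Roberts and Rosenthal (2007). Our comparison is multiplicative, so that it also applies to rare events. The idea of letting ergodicity constants deteriorate slowly comes from Saksman and Vihola (2010) and Fort, Moulines and Priouret (2011). Dirichlet forms of non-adaptive MTM samplers were studied by Caprio, Power and Wang (2025).

Section 2 describes the algorithm, Section 3 states the results, and Section 4 contains the proofs.

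## 2. The aMTM algorithm

### 2.1. Sampling scheme

The target is a probability density $\pi=e^{-U}$ on $\mathbb R^d$ satisfying the following condition.

**(A1)** $U$ is continuously differentiable and, for some $p\ge1$ and $c_0,C_0>0$,
$$|\nabla U(x)|\le C_0(1+|x|)^{p-1},\qquad x\cdot\nabla U(x)\ge c_0|x|^p-C_0 .$$

Every finite mixture of non-degenerate Gaussian densities satisfies (A1) with $p=2$, since $\nabla U$ is then a convex combination of the gradients for the components. The case $p=1$ allows exponential tails.

The parameter $\theta=(\lambda^{(k)},\Sigma^{(k)})_{k\le K}$ consists of *scales* $\lambda^{(k)}>0$ and positive-definite *shapes* $\Sigma^{(k)}$. Let $q^{(k)}$ be the $\mathcal N(0,\lambda^{(k)}\Sigma^{(k)})$ density, and let
$$w^{(k)}(y|x)=\pi(y)\,q^{(k)}(y-x)^{-\beta}.$$
We allow *target weights* ($\beta=0$) and *importance weights* ($\beta=1$). One step from $x$ is as follows.

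1. Draw $Y^{(j)}\sim q^{(j)}(\cdot-x)$ independently, and put $W=\sum_j w^{(j)}(Y^{(j)}|x)$.
2. Select $k$ with probability $w^{(k)}(Y^{(k)}|x)/W$, and put $y=Y^{(k)}$.
3. Draw shadow points $X_*^{(j)}\sim q^{(j)}(\cdot-y)$ independently for $j\ne k$. Put $X_*^{(k)}=x$ and $W_*=\sum_jw^{(j)}(X_*^{(j)}|y)$.
4. Move to $y$ with probability $\alpha=\min\{1,W/W_*\}$, and otherwise stay at $x$.

### 2.2. Update variations

The process $(X_n,\theta_n)_{n\ge1}$ starts from an arbitrary fixed value and is adapted to a filtration $(\mathcal F_n)$. Given $\mathcal F_n$, one step from $X_n$ with parameter $\theta_n$ produces the index $k_n$, the acceptance probability $\alpha_n$ and the state $X_{n+1}$. All variables of this step are $\mathcal F_{n+1}$-measurable. The step sizes are $\gamma_n=\gamma_1n^{-\kappa}$, with $0<\gamma_1\le1$.

**(A2)** For a deterministic non-decreasing sequence $b_n\ge2$ with $b_n=n^{o(1)}$, the eigenvalues of each $\Sigma_n^{(k)}$ lie in $[1/b_n,b_n]$, and $\|\Sigma_{n+1}^{(k)}-\Sigma_n^{(k)}\|_F\le b_n\gamma_n$.

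**(A3)** One of the following holds.

- *Fixed scales.* The scales do not depend on $n$, and $0<\kappa\le1$.
- *Free scales.* We have $2/3<\kappa\le1$ and
$$\log\lambda_{n+1}^{(k)}=\log\lambda_n^{(k)}+\mathbb I(k_n=k)\,\phi\big(\gamma_n(\alpha_n-\alpha_*)\big).\tag{2.1}$$
Here $\alpha_*\in(0,1)$ if $\beta=0$, and $\alpha_*\in(0,1/2)$ if $\beta=1$. Either $\phi(u)=u$, or $\phi(u)=d^{-1}\log(1+du)$ and $\gamma_1\le1/d$.

The rule that updates the shapes is otherwise arbitrary. Condition (A2) can always be enforced by discarding a shape update that would violate it. With this safeguard, the three basic updates of Fontaine and Bédard (2022) are covered.

**AM update.** The scales are fixed, and the selected shape follows the running covariance recursion of Haario, Saksman and Tamminen (2001).

**ASWAM update.** The shapes follow the AM update, and the scales follow (2.1) with $\phi(u)=u$.

**RAM update.** The selected covariance $SS^\top$ becomes $S(I+d\gamma_n(\alpha_n-\alpha_*)ee^\top)S^\top$ for a unit vector $e$ (Vihola, 2012). Write each covariance as $\lambda\Sigma$ with $\det\Sigma=1$. Then $\lambda$ follows (2.1) with the second choice of $\phi$. When $d=1$ the shape equals $1$, and no safeguard is involved.

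## 3. Validity of the algorithm

**Theorem 3.1.** *Suppose that (A1)–(A3) hold. Then, for every $K\ge1$ and every initial condition:*

*(a) $\|\mathcal L(X_n)-\pi\|_{\rm TV}\to0$;*

*(b) $n^{-1}\sum_{i\le n}f(X_i)\to\pi(f)$ almost surely, for every locally bounded measurable $f$ with $\log(1+|f(x)|)=o(|x|^p)$ as $|x|\to\infty$;*

*(c) $U(X_n)=O(\log n)$ almost surely.*

***Remark* 3.1.** Consider the regularized AM recursion, in which $\Sigma$ moves by $\gamma_n\{(X_{n+1}-\mu)(X_{n+1}-\mu)^\top+\varepsilon I-\Sigma\}$ and $\mu$ is the running mean. The shapes are bounded below, and by (c) they are $O(\log^2n)$. If $b_n/\log^2n\to\infty$, the safeguard therefore discards only finitely many updates.

**Theorem 3.2.** *Suppose that (A1)–(A3) hold with $K\ge2$, importance weights, free scales and $\kappa<1$. Suppose that the shapes stay in a compact set $\mathcal S$ of positive-definite matrices. Assume either that $p>2$, or that $p=2$ and $\alpha_*<\alpha_0$, where $\alpha_0>0$ depends only on $\pi$ and $\mathcal S$. Then, from every initial condition, the following event has positive probability:*
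$$\sup_n|\log\lambda_n^{(1)}|<\infty,\qquad \max_{j\ge2}\lambda_n^{(j)}=O\big(n^{-2(1-\kappa)/d}\big),\qquad \mathbb P(k_n\ne1\mid\mathcal F_n)\to0 .$$
*In particular, $(\log\lambda_n^{(2)})$ is not bounded in probability. For the standard normal target on $\mathbb R$ and $\mathcal S=\{1\}$, one may take $\alpha_0=1/2$.*

The last case covers the unmodified RAM update on a standard normal target, with the usual choices $\alpha_*=0.234$ and $\alpha_*=0.44$.

## 4. Proofs

### 4.1. Results on MTM transitions

We begin with a cone argument of the kind used by Jarner and Hansen (2000).

**Lemma 4.1.** *For all $x\in\mathbb R^d$ and $\ell\in\mathbb R$,*
$$c|x|^p-C\le U(x)\le C(1+|x|)^p,\qquad\int\min\{e^{-\ell},\pi(y)\}\,dy\le C(1+|\ell|)^{d/p}e^{-\ell}.\tag{4.1}$$
*There are $\eta\in(0,1/4]$, $c_1>0$ and $R_0\ge2$, with $c_1R_0^p\ge4d$, such that for all $v\in B_\eta$,*
$$U(x+t(\hat x+v))\ge U(x)+c_1t^p-C,\qquad x\in\mathbb R^d,\ t\ge0,\tag{4.2}$$
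$$U(x-r(\hat x+v))\le U(x)-c_1r|x|^{p-1},\qquad |x|\ge R_0,\ 0\le r\le\eta|x|.\tag{4.3}$$

*Proof.* Integrating (A1) along rays gives the bounds on $U$. Outside a ball of radius $C(1+|\ell|)^{1/p}$ we have $U(y)-\ell\ge c|y|^p$, which gives the integral bound.

By (A1), we can choose $\eta$ and $R_0$ so that $u\cdot\nabla U(z)\ge c|z|^{p-1}$ whenever $|z|\ge R_0/2$ and $|u-\hat z|\le5\eta$. Let $u=\hat x+v$ and $|x|\ge R_0$. The points $z=x+t'u$, $t'\ge0$, satisfy $|z|\ge|x|+t'/2$ and $|\hat z-\hat x|\le2\eta$. The points $z=x-r'u$, $0\le r'\le\eta|x|$, satisfy $|z|\ge|x|/2$ and $|\hat z-\hat x|\le4\eta$. Integration along these lines gives (4.2) and (4.3). For $|x|<R_0$, (4.2) follows from (4.1). Finally, enlarging $R_0$ preserves both inequalities. □

The transition $P_\theta$ moves from $x$ to $y$ through candidate $k$ with density
$$a^{(k)}(x,y)=q^{(k)}(y-x)\,\mathbb E\left[\frac{w^{(k)}(y|x)}{\max\{W,W_*\}}\right],$$
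where the expectation is over the other candidates and the shadow points. Exchanging these two groups shows that $\pi(x)a^{(k)}(x,y)$ is symmetric, so $P_\theta$ is reversible. Also,
$$a^{(k)}(x,y)\le q^{(k)}(y-x)\min\{1,\pi(y)/\pi(x)\}.\tag{4.4}$$
Let $\bar a^{(k)}(x)=\int a^{(k)}(x,y)\,dy$, and let $\bar w^{(k)}(x)$ be the probability of selecting $k$. With both evaluated at $\theta_n$,
$$\mathbb E[\mathbb I(k_n=k)(\alpha_n-\alpha_*)\mid\mathcal F_n]=\bar a^{(k)}(X_n)-\alpha_*\bar w^{(k)}(X_n).\tag{4.5}$$

In the next two propositions, the shapes have eigenvalues in $[1/b,b]$ with $b\ge2$, and $s^2=\lambda^{(k_0)}$ is the largest scale. The constants depend neither on $b$ nor on $\theta$.

**Proposition 4.1.** *The following bounds hold.*

*(a) $\bar a^{(k)}(x)\le C(b/\lambda^{(k)})^{d/2}(1+|x|)^d$ for every $k$.*

*(b) $\pi(x)a^{(k_0)}(x,y)\ge b^{-C}s^{-d}\min\{\pi(x),\pi(y)\}$ when $|x-y|\le2s/\sqrt b$.*

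*(c) $\bar a^{(k_0)}(x)\ge b^{-C}\min\{1,s^{-d}\}$.*

*Proof.* Part (a) follows from (4.4) and (4.1) with $\ell=U(x)$.

For (b), put $t_j=(\lambda^{(j)}/b)^{1/2}$. When $|h|\le2t_j$,
$$q^{(j)}(h)\ge c(b\lambda^{(j)})^{-d/2}\ge cb^{-d}\sup q^{(k_0)}.$$
Hence, with probability at least $b^{-C}$, we have $Y^{(j)}\in x+t_j(\hat x+B_\eta)$ and $X_*^{(j)}\in y+t_j(\hat y+B_\eta)$ for all $j\ne k_0$. On this event, (4.2) gives $\pi(Y^{(j)})\le C\pi(x)$ and $\pi(X_*^{(j)})\le C\pi(y)$. Therefore
$$\max\{W,W_*\}\le Cb^d\max\{\pi(x),\pi(y)\}\,q^{(k_0)}(y-x)^{-\beta}.$$
Together with the lower bound on $q^{(k_0)}(y-x)$, this proves (b).

For (c), let $r=\eta\min\{1,s\}/\sqrt b$ and integrate (b) over $y\in x-r(\hat x+B_\eta)$. On this set $\pi(y)\ge c\pi(x)$, by (4.3) if $|x|\ge R_0$ and by continuity otherwise. □

**Proposition 4.2.** *(a) If $R\ge R_0$ and $B\subseteq\{|x|>R\}$, then*
$$\|\mathbb I_BP_\theta\mathbb I_B\|\le1-b^{-C}\min\{1,sR^{p-1}\}^2\min\{1,R/s\}^d .$$
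*(b) On centred functions, $P_\theta$ has norm at most $1-b^{-C}\min\{s^{d+4},s^{-d}\}$.*

*Proof.* For $f\in L^2(\pi)$, define
$$\mathcal D_r^\pm(f)=r^{-d}\iint_{|x-y|\le2r}(f(x)\pm f(y))^2\min\{\pi(x),\pi(y)\}\,dx\,dy .$$
For $r\le s/\sqrt b$, Proposition 4.1(b) gives
$$\langle f,(I\pm P_\theta)f\rangle=\tfrac12\iint(f(x)\pm f(y))^2\pi(dx)P_\theta(x,dy)\ge b^{-C}(r/s)^d\,\mathcal D_r^\pm(f).\tag{4.6}$$

Let $O=\{|x|>R\}$, $r\le\eta R$ and $\Phi_v(x)=x-r(\hat x+v)$ for $v\in B_\eta$. On $O$, this map is injective, with Jacobian
$$(1-r/|x|)^{d-1}\ge e^{-2dr/R}\ge e^{-c_1rR^{p-1}/2}.$$
By (4.3) and a change of variables, $\|\mathbb I_O\,f\circ\Phi_v\|\le e^{-c_1rR^{p-1}/4}\|f\|$. Since $\pi\circ\Phi_v\ge\pi$ on $O$, the average of $\|\mathbb I_O(f\pm f\circ\Phi_v)\|^2$ over $v\in B_\eta$ is at most $C\mathcal D_r^\pm(f)$. The triangle inequality and $\|f\|\le\|f\mathbb I_O\|+\|f\mathbb I_{O^c}\|$ now yield
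$$\min\{1,rR^{p-1}\}\,\|f\mathbb I_O\|\le C\big(\mathcal D_r^\pm(f)^{1/2}+\|f\mathbb I_{O^c}\|\big).\tag{4.7}$$
Part (a) follows from (4.6) and (4.7) with $r=\eta\min\{R,s\}/\sqrt b$.

For (b), let $r=\eta\min\{1,s\}/\sqrt b$. We use paths of odd length, as in Diaconis and Stroock (1991). Take an odd integer $m\in[2R_0/r,C/r]$. Let $x,y$ be uniform on $B_{R_0}$, let $v_1,\dots,v_{m-1}$ be uniform on $B_{1/2}$, all independently, and let $v_0=v_m=0$. Put $z_i=x+i(y-x)/m+rv_i$.

Consecutive points lie in $B_{R_0+1}$, are at distance at most $2r$, and have a joint density bounded by $Cr^{-2d}$. Since $m$ is odd, $|f(x)\pm f(y)|\le\sum_i|f(z_{i-1})\pm f(z_i)|$ for either sign. Thus
$$\mathbb E(f(x)\pm f(y))^2\le Cr^{-d-2}\mathcal D_r^\pm(f).$$
With the plus sign, the left side is at least $2\mathbb Ef(x)^2$. With the minus sign, it equals $2\operatorname{Var}f(x)$. Apply (4.7) with $R=R_0$ to $f$ and to $f-\mathbb Ef(x)$, respectively. We obtain
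$$\|f\|^2\le Cr^{-d-4}\mathcal D_r^+(f),\qquad\operatorname{Var}_\pi(f)\le Cr^{-d-4}\mathcal D_r^-(f).$$
With (4.6), these inequalities bound both ends of the spectrum. □

### 4.2. Results on adaptive MCMC

Put $\sigma=0$ for fixed scales and $\sigma=1-\kappa$ for free scales. By (A3), we can fix exponents $\sigma<\sigma_0<\sigma_1<\sigma_2<\kappa/2$. Define
$$\zeta=\kappa/2-\sigma_2,\qquad T_n=\lceil n^{\sigma_2}\rceil,\qquad L_n=\lceil n^{\kappa/2}\rceil,\qquad s_n^2=\max_k\lambda_n^{(k)} .$$
Call a time $n$ *moderate* if $|X_n|\le n^2$ and $s_n\le n^3$.

#### 4.2.1. Comparison with a frozen chain

The next three results hold for all $n$ beyond a deterministic threshold.

**Lemma 4.2.** *Let $n$ be moderate. For some $\epsilon\in[0,1/2]$, the law $\bar{\mathbb P}$ of the Markov chain with transition $\bar P=(1-\epsilon)P_{\theta_n}+\epsilon I$ satisfies*
$$\mathbb P\big((X_{n+t}+v)_{0\le t\le T_n}\in E\mid\mathcal F_n\big)\le(1+n^{-\zeta})\,\bar{\mathbb P}_{X_n+v}(E)+n^{-4}$$
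*for all $|v|\le n^{-4p}$ and all measurable sets $E$ of paths.*

*Proof.* Write $\Gamma_n^{(j)}=\lambda_n^{(j)}\Sigma_n^{(j)}$. By (A2) and (A3), for $t\le T_n$,
$$e^{-\delta_0}\Gamma_n^{(j)}\preceq\Gamma_{n+t}^{(j)}\preceq e^{\delta_0}\Gamma_n^{(j)},\qquad\delta_0=n^{\sigma_2-\kappa+o(1)} .$$
The shifted process makes MTM steps with parameter $\theta_{n+t}$ and target $\pi(\cdot-v)$. We compare each of them with a step from the same point with parameter $\theta_n$ and target $\pi$.

Call a step *tame* if each of its $2K-1$ Gaussian increments $h$, drawn from proposal $j$, satisfies $h^\top(\Gamma_n^{(j)})^{-1}h\le\log^2n$. Under either law, a step fails to be tame with probability at most $Ce^{-c\log^2n}$. As long as the steps are tame, all points involved lie in $B_{n^4}$, where $|U(z)-U(z-v)|\le Cn^{-4}$.

The density of an accepted configuration is a product of $2K-1$ Gaussian densities and $w^{(k)}/\max\{W,W_*\}$. On tame configurations, the two versions of this density therefore agree within a factor $e^{\delta}$, where $\delta=n^{\sigma_2-\kappa+o(1)}$ is deterministic. It follows that the two rejection probabilities differ by at most $2\delta$.

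The conditional law of the next state, restricted to a tame step, is thus bounded by
$$e^\delta P_{\theta_n}+2\delta I\le e^{3\delta}\bar P,\qquad\epsilon=2\delta/(e^\delta+2\delta).$$
Iterate this bound over the block. We have $\delta T_n=n^{-2\zeta+o(1)}$, and some step fails to be tame with probability at most $n^{-4}$. □

Averaging over the shift $v$ gives the frozen chain a density, however small some of the scales may be.

**Proposition 4.3.** *There is a constant $D\ge1$ with the following properties. Let $n$ be moderate and put $u=U(X_n)$.*

*(a) $\mathbb P(\max_{t\le T_n}U(X_{n+t})>u+D\log n\mid\mathcal F_n)\le n^{-3}$.*

*(b) If $B=\{U\ge u-1\}$ satisfies $\|\mathbb I_BP_{\theta_n}\mathbb I_B\|\le1-n^{-\sigma_1}$, then $\mathbb P(\min_{t\le T_n}U(X_{n+t})\ge u\mid\mathcal F_n)\le n^{-3}$.*

*Proof.* Note that $|u|\le Cn^{2p}$. Let $u\le\ell\le u+D\log n$ and $|v|\le n^{-4p}$. Then $U(z)\ge\ell$ implies $U(z+v)\ge\ell-1$, by (A1) if $|z|\le n^4$ and by (4.1) otherwise. Also, $\pi(U\ge\ell-1)\le n^Ce^{-\ell}$ by (4.1).

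For $v$ uniform on $B_{n^{-4p}}$, the law of $X_n+v$ is at most $n^Ce^u\pi$. The exponents $C$ here do not depend on $D$. Average Lemma 4.2 over $v$. Since $\bar P$ preserves $\pi$, the probability in (a) is at most
$$n^Ce^u(T_n+1)\,\pi(U\ge u+D\log n-1)+n^{-4}\le n^{C-D}+n^{-4}.$$
This proves (a) for $D$ large enough. The probability in (b) is at most
$$n^Ce^u\big\langle\mathbb I_B,(\mathbb I_B\bar P\mathbb I_B)^{T_n}\mathbb I_B\big\rangle+n^{-4}\le n^C\exp(-n^{\sigma_2-\sigma_1}/2)+n^{-4}.\qquad\square$$

Put $H=4D+2$. Call a time $n$ *regular* if
$$U(X_n)\le H\log n,\qquad\min\{s_n^{d+4},s_n^{-d}\}\ge n^{-\sigma_0}.$$
Large regular times are moderate. We call $I_n=\{n,\dots,n+L_n-1\}$ the *window* starting at $n$.

**Proposition 4.4.** *(a) If $n$ is regular and $T_n/2\le t\le T_n$, then $\|\mathcal L(X_{n+t}\mid\mathcal F_n)-\pi\|_{\rm TV}\le2n^{-\zeta}$.*

*(b) Let $|f|\le1$. Given $\mathcal F_n$, the probability that all times in $I_n$ are regular and*
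$$\Big|L_n^{-1}\sum_{i\in I_n}f(X_i)-\pi(f)\Big|>n^{-\zeta/4}$$
*is at most $n^{-3}$.*

*Proof.* Let $S=\{U\le(H+D)\log n\}$. By Proposition 4.3(a), the chain stays in $S$ during the block, except with probability $n^{-3}$.

The kernel $Q(x,dy)=\frac12a^{(k_0)}(x,y)\,dy$ is bounded by $\bar P$, so we may mark each step of the frozen chain as a $Q$-step or not. Proposition 4.1(c) gives $Q(x,\mathbb R^d)\ge n^{-\sigma_1}$. For $x\in S$, (4.4) gives $Q(x,\cdot)\le n^C\pi$.

The probability of no $Q$-step by time $t/2$ is at most $\exp(-cn^{\sigma_2-\sigma_1})$. For $i\le t/2$, let $\mu_i$ be the law of the frozen chain at time $i$, restricted to the event that its first $Q$-step is step $i$ and starts in $S$. Then $\mu_i\le n^C\pi$ and $\sum_i\mu_i(\mathbb R^d)\le1$. By Proposition 4.2(b),
$$\mu_i\bar P^{\,t-i}(A)\le\mu_i(\mathbb R^d)\pi(A)+n^C\exp(-cn^{\sigma_2-\sigma_1}).$$
Sum over $i$ and apply Lemma 4.2 with $v=0$. This gives $\mathbb P(X_{n+t}\in A\mid\mathcal F_n)\le\pi(A)+2n^{-\zeta}$ for all $A$, which proves (a).

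For (b), put $t=T_n$, so that $T_i/2\le t\le T_i$ for $i\in I_n$ and $L_n/t\sim n^\zeta$. Along each residue class modulo $t$, the variables
$$f(X_{i+t})-\mathbb E[f(X_{i+t})\mid\mathcal F_i],\qquad n\le i<n+L_n-t,$$
are bounded martingale differences. By Azuma's inequality, their total is at most $n^{-\zeta/3}L_n$ in absolute value, except with probability $2t\exp(-cn^{\zeta/3})$. At regular times, the conditional means are within $4n^{-\zeta}$ of $\pi(f)$. The first $t$ terms of the window contribute an error of at most $2t/L_n$. □

#### 4.2.2. A barrier estimate

The next lemma is a quantitative variant of the excursion argument of Vihola (2011, Theorem 14).

**Lemma 4.3.** *Let $(G_n)_{n\ge N}$ be adapted, and let $\tau\le\infty$ be a stopping time. Suppose that $G_{n+1}-G_n\ge\gamma_n\xi_n$, where $\xi_n$ is $\mathcal F_{n+1}$-measurable, $|\xi_n|\le C_1$, and*
$$\mathbb E[\xi_n\mid\mathcal F_n]\ge\gamma_n^{1/2}\quad\text{on }\{G_n<0,\ n<\tau\}.$$
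*Given $\mathcal F_N$, the probability that $G_m\ge0$ and $G_{m'}\le-1$ for some $N\le m<m'\le\tau$ is bounded by a deterministic quantity that tends to $0$ as $N\to\infty$.*

*Proof.* We may assume $C_1\ge1$ and $C_1\gamma_N\le1/2$. On the event in question, there is $i>N$ with $G_i\ge-1/2$ and $G_n<0$ for $i\le n<m'$. Hence $\sum_{n=i}^{m'-1}\gamma_n\xi_n\le-1/2$.

Fix $i$ and put $h_i=C_1^{-2}\gamma_i^{-1/2}$. Stop the process $\exp(-h_i\sum_{n=i}^{m-1}\gamma_n\xi_n)$ at the first $m\ge i$ with $G_m\ge0$ or $m\ge\tau$. It is a supermartingale, because $e^{-z}\le1-z+z^2$ for $|z|\le1$. The maximal inequality bounds the required probability by $\sum_{i>N}e^{-h_i/2}$. □

### 4.3. Results on the aMTM algorithm

#### 4.3.1. The largest scale

Put $R_n=\max\{R_0,|X_1|,\dots,|X_n|\}$ and $\nu_n^{(k)}=(\lambda_n^{(k)})^{d/2}$.

**Proposition 4.5.** *Almost surely, all large $n$ are moderate and, for every $\varepsilon>0$ and all large $n$,*
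$$n^{-\varepsilon}R_n^{1-p}\le s_n\le n^{\sigma/d+\varepsilon}R_n .\tag{4.8}$$

*Proof.* By (4.4), the probability that $U(X_{n+1})>U(X_n)+2\log n$ is at most $Kn^{-2}$. Hence $R_n=O(n\log n)$ almost surely, and the first claim follows from (4.8). For fixed scales (4.8) is immediate, so we assume that the scales are free.

*Upper bound.* Since $\phi(u)\le u$, we have $(\nu_{n+1}^{(k)}-\nu_n^{(k)})_+\le C\gamma_n\nu_n^{(k)}\mathbb I(k_n=k)\alpha_n$. Proposition 4.1(a) then gives
$$\mathbb E\big[(\nu_{n+1}^{(k)}-\nu_n^{(k)})_+\mid\mathcal F_n\big]\le C\gamma_nb_n^{d/2}R_n^d .$$
The series $\sum_n(\nu_{n+1}^{(k)}-\nu_n^{(k)})_+/(n^{\sigma+\varepsilon/2}R_n^d)$ therefore has finite expectation. Its denominators are non-decreasing, so $\nu_n^{(k)}=O(n^{\sigma+\varepsilon/2}R_n^d)$ almost surely.

*Lower bound.* We follow an average of the largest log-scales. For a small $\delta>0$, put $M_n=2K\log(b_n/\delta)$ and
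$$g_n=\max_{\emptyset\ne J\subseteq\{1,\dots,K\}}\frac{\sum_{j\in J}\log\lambda_n^{(j)}-M_n}{|J|},\qquad G_n=g_n+M_n+\log\frac{b_nR_n^{2p-2}}{\delta^2}.$$
Let $J$ be a maximizer at time $n$. Then
$$\log s_n^2-M_n\le g_n\le\log s_n^2-M_n/K,\qquad\log\lambda_n^{(j)}\le g_n\quad(j\notin J).\tag{4.9}$$
The last inequality holds because adding $j$ to $J$ cannot increase the ratio. Since $M_n$, $b_n$ and $R_n$ are non-decreasing,
$$G_{n+1}-G_n\ge\gamma_n\xi_n,\qquad\xi_n=\frac{\mathbb I(k_n\in J)\,\phi(\gamma_n(\alpha_n-\alpha_*))}{\gamma_n|J|}.$$

Suppose that $G_n<0$, so that $\sqrt{b_n}\,s_n\le\delta R_n^{1-p}$. With probability tending to one as $\delta\to0$, all increments of the step have length at most $\delta^{1/2}R_n^{1-p}$. In that case $U$ varies by $O(\delta^{1/2})$ over the points involved. Up to errors that vanish uniformly with $\delta$, we may thus compute $\bar a^{(k)}$ and $\bar w^{(k)}$ as if $\pi$ were constant. We do so for each choice of weights.

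If $\beta=0$, then $\bar a^{(k)}=\bar w^{(k)}=1/K$, and $\sum_{j\in J}(\bar a^{(j)}-\alpha_*\bar w^{(j)})\ge(1-\alpha_*)/K$.

If $\beta=1$, the weights are proportional to $\omega_j=\nu_n^{(j)}(\det\Sigma_n^{(j)})^{1/2}e^{|Z_j|^2/2}$, with independent standard Gaussian vectors $Z_j$. The selected index has the same weight in $W$ and $W_*$, and the other terms of $W_*$ are independent copies. Hence $\max\{W,W_*\}\le W+W'$ for an independent copy $W'$ of $W$, and
$$\sum_k\bar a^{(k)}\ge\mathbb E\frac{W}{W+W'}=\frac12 .$$
For $j\notin J$, (4.9) gives $\omega_j/\omega_{k_0}\le\delta^de^{|Z_j|^2/2}$. Thus $\bar a^{(j)}\le\bar w^{(j)}\to0$ as $\delta\to0$, and $\sum_{j\in J}(\bar a^{(j)}-\alpha_*\bar w^{(j)})\ge1/2-\alpha_*-o(1)$.

In both cases, by (4.5), we can fix $\delta$ so that $\mathbb E[\xi_n\mid\mathcal F_n]\ge c$ on $\{G_n<0\}$ for all large $n$. Since $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$, martingale convergence shows that $G_n\ge0$ infinitely often. Lemma 4.3, with $\tau=\infty$ and $N\to\infty$, then gives $G_n>-1$ eventually. By (4.9), this means that $s_n\ge cb_n^{-C}R_n^{1-p}$. □

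#### 4.3.2. Ergodicity

The bounds (4.8) match the geometry of the target at the record radius $R_n$. This forces the chain downwards whenever it is near its record.

**Proposition 4.6.** *Almost surely, all large $n$ are regular.*

*Proof.* Let $U_n^*=\max\{1,U(X_1),\dots,U(X_n)\}$, and call $n$ *high* if $U(X_n)\ge\max\{U_n^*/2,\log n\}$. At a large high time, (4.1) gives $\{U\ge U(X_n)-1\}\subseteq\{|x|>R\}$ for some $R\ge\max\{R_0,cR_n\}$. By (4.8) and Proposition 4.2(a), the hypothesis of Proposition 4.3(b) holds at all large high times.

By the Borel–Cantelli lemma, there is almost surely an $N$ such that, for all $n\ge N$:

(i) $U(X_{n+t})\le U(X_n)+D\log n$ for all $t\le T_n$;

(ii) if $n$ is high, then $U(X_{n+t})<U(X_n)$ for some $t\le T_n$.

Set $n_0=N$. If $n_i$ is high, let $n_{i+1}=n_i+t$ with $t$ as in (ii). Otherwise let $n_{i+1}=n_i+1$. By induction on $i$, whenever $n_i\le n$,
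$$U(X_{n_i})\le\max\{U_N^*,\ U_n^*/2+(D+1)\log n\}.$$
Property (i) covers the intermediate times, so
$$U_n^*\le\max\{U_N^*,\ U_n^*/2+(D+1)\log n\}+D\log n .$$
Thus $U_n^*\le H\log n$ eventually. Then $R_n=O(\log n)$, and (4.8) gives the required bounds on $s_n$. □

*Proof of Theorem 3.1.* Part (c) follows from Proposition 4.6.

For (a), let $n=m-\lceil3m^{\sigma_2}/4\rceil$. For large $m$ we have $T_n/2\le m-n\le T_n$. Propositions 4.4(a) and 4.6 give
$$\|\mathcal L(X_m)-\pi\|_{\rm TV}\le2n^{-\zeta}+\mathbb P(n\text{ is not regular})\to0 .$$

For (b), put $f_n=f\,\mathbb I(U\le H\log(2n))$. By (4.1), $\sup|f_n|\le n^{o(1)}$ and $\pi(f_n)\to\pi(f)$. Almost surely, for large $n$, we have $f(X_i)=f_n(X_i)$ throughout $I_n$. By Proposition 4.4(b) and the Borel–Cantelli lemma, the average of $f(X_i)$ over $I_n$ tends to $\pi(f)$. Finally, cut $\{1,\dots,m\}$ into consecutive windows. The last, incomplete window contributes at most $m^{\kappa/2+o(1)}=o(m)$ to the sum. □

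#### 4.3.3. Collapse of the scales

With importance weights, a very small proposal is selected mainly when the large one has produced an exceptionally poor candidate. Acceptance then requires a poor shadow point as well. The small proposal is therefore usually rejected when selected, and (2.1) shrinks it further.

*Proof of Theorem 3.2.* Let the eigenvalues of the matrices in $\mathcal S$ lie in $[1/b,b]$, with $b\ge2$.

*Step 1: an interval for the first scale.* For $h\sim q=\mathcal N(0,\lambda\Sigma)$, put
$$\omega=\frac{\pi(x+h)}{\pi(x)q(h)},\qquad\operatorname{acc}(x,\lambda)=\inf_{\Sigma\in\mathcal S}\mathbb E\min\Big\{1,\frac{\pi(x+h)}{\pi(x)}\Big\}.$$
The function $\operatorname{acc}$ is positive and continuous, and it tends to $1$ as $\lambda\to0$. We claim that there is $\lambda_->0$ such that
$$\int\operatorname{acc}(x,\lambda_-)\,\pi(dx)>\alpha_*,\qquad\mathbb P(\omega\le\varepsilon)\ge c\,\varepsilon^{1/2}\ \text{ for small }\varepsilon .\tag{4.10}$$
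The second bound is to be uniform over $x$, $\Sigma\in\mathcal S$ and $\lambda\in[\lambda_-,\lambda_+]$, for any fixed $\lambda_+$.

Let $c_1t^p=2\log(1/\varepsilon)$. For $h\in t(\hat x+B_\eta)$, we have $\pi(x+h)/\pi(x)\le C\varepsilon^2$ by (4.2), and $q(h)\ge c\exp(-2bt^2/\lambda_-)$. The second bound in (4.10) therefore holds as soon as $\exp(-2bt^2/\lambda_-)\ge\varepsilon^{1/2}$.

If $p>2$, this is true for every $\lambda_-$ and small $\varepsilon$, and we take $\lambda_-$ small enough for the first bound. If $p=2$, we take $\lambda_-=8b/c_1$ and define $\alpha_0$ as the integral in (4.10).

For the standard normal target, take instead $\lambda_-=4$ and $t^2=4\log(1/\varepsilon)$, and use $h\in\hat x\,[t-1,t]$. Then $\pi(x+h)/\pi(x)\le\varepsilon^{2-o(1)}$ and $q(h)\ge c\varepsilon^{1/2}$. With $X\sim\pi$, symmetry shows that the integral in (4.10) equals $2\mathbb P(|X+h|<|X|)=\mathbb P(|h|<2|X|)=1/2$.

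By Proposition 4.1(a), we can now fix $\lambda_+\ge4\lambda_-$ and a function $0\le f_+\le1$ with $\pi(f_+)<\alpha_*$, such that $\bar a^{(1)}\le f_+$ whenever $\lambda^{(1)}\ge\lambda_+/2$. Put $\varepsilon_n=n^{\kappa-1}$. For a large $N$, let $\tau$ be the first $n\ge N$ at which one of the following fails:
$$\max_{j\ge2}\nu_n^{(j)}<e\,\varepsilon_n,\qquad U(X_n)\le H\log n,\qquad\lambda_n^{(1)}\in[\lambda_-,\lambda_+].\tag{4.11}$$

*Step 2: one-step estimates.* Let $N\le n<\tau$, $x=X_n$ and $j\ge2$. We show that, uniformly as $n\to\infty$,
$$\bar w^{(j)}(x)=o(1),\tag{4.12}$$
$$\bar w^{(j)}(x)\ge c\,\varepsilon_n^{1/2}\quad\text{and}\quad\bar a^{(j)}(x)=o\big(\bar w^{(j)}(x)\big)\qquad\text{if }\nu_n^{(j)}>\varepsilon_n .\tag{4.13}$$

Divide all weights by $\pi(x)$. Except with probability $o(n^{-1})$, all standardized increments have length at most $\log n$. The increments of proposals $2,\dots,K$ are then at most $n^{-c}$, and $|\nabla U|$ is at most a power of $\log n$ on a ball containing all points involved.

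On this event, the weight of each candidate $i\ge2$ is within constant factors of $\omega_i=\nu_n^{(i)}e^{|Z_i|^2/2}$. The first candidate has weight $\omega$, as in Step 1. For a move through $j$, the first shadow weight is within constant factors of an independent copy $\omega'$ of $\omega$. With $F=\min\{1,\omega_j/\omega\}$ and $F'=\min\{1,\omega_j/\omega'\}$, we get
$$\bar w^{(j)}\le C\,\mathbb EF+o(n^{-1}),\qquad\bar a^{(j)}\le C\,\mathbb E\min\{F,F'\}+o(n^{-1}).$$

Since $|x|\le C(\log n)^{1/p}$, we have $\log\omega\ge-C_M(\log n)^{1-1/p}$ on $\{|Z_1|\le M\}$, for each fixed $M$. Hence $\mathbb P(\omega\le\varepsilon_n^{1/4})=o(1)$. Moreover,
$$F\le\mathbb I(\omega\le\varepsilon_n^{1/4})+(\omega_j/\varepsilon_n^{1/4})^{3/4},$$
and likewise for $F'$. As $\mathbb Ee^{3|Z_j|^2/8}<\infty$ and $\omega'$ is independent of $F$,
$$\mathbb EF=o(1),\qquad\mathbb E\min\{F,F'\}\le o(1)\,\mathbb EF+C\varepsilon_n^{9/16}.$$
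This proves (4.12). If $\nu_n^{(j)}>\varepsilon_n$, restricting to $|Z_i|\le1$ for all $i\ne1,j$ gives $\bar w^{(j)}\ge c\,\mathbb EF-o(n^{-1})$. Also, $\mathbb EF\ge\mathbb P(\omega\le\varepsilon_n)\ge c\varepsilon_n^{1/2}$ by (4.10). This proves (4.13).

Next, let $x$ lie in a fixed ball and consider a move through the first candidate. All weights with index $j\ge2$ tend to zero in probability, while $w^{(1)}(x|y)\ge c$. Therefore, uniformly on the ball,
$$\bar a^{(1)}(x)\ge\operatorname{acc}(x,\lambda_n^{(1)})-o(1).\tag{4.14}$$

*Step 3: persistence.* Suppose that
$$\max_{j\ge2}\nu_N^{(j)}\le\varepsilon_N,\qquad U(X_N)\le\log N,\qquad\lambda_N^{(1)}\in[2\lambda_-,3\lambda_-].\tag{4.15}$$
We show that $\mathbb P(\tau<\infty\mid\mathcal F_N)\to0$ uniformly as $N\to\infty$, by treating the three conditions in (4.11) in turn. All times in $[N,\tau)$ are regular.

For the first condition, take $G_n=\log(\varepsilon_n/\nu_n^{(j)})$ and $\xi_n=(G_{n+1}-G_n)/\gamma_n$, which is bounded. On $\{G_n<0,\ n<\tau\}$, (4.5) and (4.13) give
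$$\mathbb E[\xi_n\mid\mathcal F_n]\ge\tfrac d2\big(\alpha_*\bar w^{(j)}-\bar a^{(j)}\big)-C\varepsilon_n\ge c\,\varepsilon_n^{1/2}\ge\gamma_n^{1/2}.$$
By Lemma 4.3, this condition fails at $\tau$ with probability $o(1)$.

For the second condition, call $n$ high if $U(X_n)\ge\log n$. At high times in $[N,\tau)$, Proposition 4.2(a) with $R=R_0$ gives the hypothesis of Proposition 4.3(b). With probability $1-o(1)$, properties (i) and (ii) in the proof of Proposition 4.6 thus hold throughout $[N,\tau)$. The same induction gives $U(X_{n_i})\le(D+1)\log n_i$ for $n_i<\tau$. Hence $U(X_n)\le(2D+1)\log n$ for $N\le n\le\tau$.

For the third condition, choose a ball $B$ and $\delta\in(0,1)$ so that $f_-=(\operatorname{acc}(\cdot,\lambda_-)-\delta)\mathbb I_B$ satisfies $\pi(f_-)>\alpha_*$. By (4.14), $\bar a^{(1)}(X_n)\ge f_-(X_n)$ when $\lambda_n^{(1)}$ is in a fixed small neighbourhood of $\lambda_-$. Apply Proposition 4.4(b) to $f_\pm$, and Azuma's inequality to the martingale differences in (4.5). Together with (4.12), they show that, with probability $1-o(1)$, every window $I_n\subseteq[N,\tau)$ satisfies
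$$\frac1{L_n}\sum_{i\in I_n}f_\pm(X_i)=\pi(f_\pm)+o(1),\qquad\log\frac{\lambda_{n+L_n}^{(1)}}{\lambda_n^{(1)}}=\gamma_n\Big(\sum_{i\in I_n}\big(\bar a^{(1)}(X_i)-\alpha_*\big)+o(L_n)\Big).$$

Within a window, $\log\lambda^{(1)}$ moves by $O(\gamma_nL_n)=o(1)$. Hence, for a fixed small $\delta'>0$, such a window has a positive net change if it starts within $2\delta'$ of $\log\lambda_-$, and a negative one if it starts within $2\delta'$ of $\log\lambda_+$. Cut $[N,\infty)$ into consecutive windows. By induction, each window starting no later than $\tau$ starts at distance at least $\delta'$ from both endpoints. The third condition therefore holds at $\tau$ as well.

*Step 4: reaching (4.15).* From any state and for any $k$, each of the following outcomes has positive probability.

- Index $k$ is selected, $\alpha_n\ge(1+\alpha_*)/2$ and $|X_{n+1}-X_n|\le2^{-n}$. Indeed, $W/W_*\to1$ as all increments tend to zero.
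- Index $k$ is selected, $\alpha_n\le\alpha_*/2$ and $X_{n+1}=X_n$. Indeed, $W/W_*\le W/w^{(k)}(x|y)\to0$ as $|y|\to\infty$ with the other candidates bounded.

These outcomes move $\log\lambda^{(k)}$ up and down, respectively, by an amount between $c\gamma_n$ and $C\gamma_n$. Select the indices cyclically, moving $\lambda^{(1)}$ towards $5\lambda_-/2$ and every other scale down. Doing so until time $N$ has positive probability. It gives $|X_N-X_1|\le1$ and $\log\lambda_N^{(j)}\le C-cN^{1-\kappa}$ for $j\ge2$. Since $\sum\gamma_n=\infty$, all of (4.15) then holds for $N$ beyond a deterministic threshold.

By Step 3, $\mathbb P(\tau=\infty)>0$ for large $N$. On that event, (4.11) and (4.12) give the conclusion. □

## 5. Discussion

Theorem 3.2 shows that a rarely selected proposal may be too small rather than too large. Shrinking such proposals, as the optional scale adaptation of Fontaine and Bédard (2022, Supplement, Section 1.2) does, moves them in the wrong direction in this regime.

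Our results do not cover the correlated candidates or the compactly supported targets allowed by Fontaine and Bédard (2022). Condition (A1) also excludes heavy tails and banana-shaped targets. We do not know whether the safeguard (A2) can be removed, or whether free scales can be allowed for $\kappa\le2/3$.
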